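\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bits}{\{0,1\}}
\newcommand{\trits}{\{-1,0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hardness of Learning Juntas from LWE\\ via the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Vardi's lower bounds for improperly PAC learning juntas, and hence decision trees, under subexponential hardness of learning with errors (LWE). The assumptions, junta sizes and running times are unchanged. The original proof uses a learner to break Regev's encryption scheme, whose security rests on the leftover hash lemma. Ours needs neither the scheme nor the lemma. Given an instance $(A,b)$, we train the learner without looking at $b$, and use $b$ once, as a test point. The training labels are computed by a junta because, by the pigeonhole principle, two sets of rows of $A$ have the same sum. A uniform $b$ acts as a one-time pad, so the test then succeeds with probability exactly $1/2$. A single choice of the learning dimension gives both the polynomial-time and the quantitative bounds under both assumptions.
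\end{abstract}

\section{Introduction}

A $\kappa$-junta is a Boolean function of $N$ variables in which at most $\kappa$ variables matter. Exhaustive search learns such a function from random examples in time $N^{O(\kappa)}$, and whether one can do much better is a basic question of learning theory (see~\cite{Ser25}). Lower bounds for juntas carry over to decision trees and DNF formulas.

Applebaum, Barak and Wigderson~\cite{ABW10} derived hardness for logarithmic juntas from two combinatorial assumptions. Recently, Vardi~\cite{Var26} derived it from LWE, for much smaller $\kappa$. For instance, if LWE in dimension $n$ has no $2^{o(n)}$-time distinguisher, then polynomial time does not suffice for efficiently computable $\kappa=\omega(\log\log N\,\log\log\log N)$, and time $N^{o(\log N/(\log\log N)^2)}$ does not suffice for $\kappa=\log N$. We reprove the two main theorems of that paper in full (Theorems~\ref{thm:exp} and~\ref{thm:beta}). The proof consists of three short lemmas and a paragraph on sampling, and it quotes no outside theorem.

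\paragraph{What becomes simpler.}
The only earlier proof we know is that of~\cite{Var26}. Following Kearns and Valiant~\cite{KV94} and Klivans and Sherstov~\cite{KS09}, it treats the LWE instance as a public key of Regev's scheme~\cite{Reg09} and learns the decryption function. The target junta encodes the LWE secret. One must then prove that a uniform public key hides the plaintext, which is the job of the leftover hash lemma.

We change the target. Our junta encodes a vector $\rho\in\trits^M\setminus\{0\}$ with $A^\top\rho=0$, where $M$ is the number of rows of $A$. The reduction never has to find $\rho$, or to generate $A$ together with it, so it is enough that $\rho$ exists. This has three consequences.
\begin{itemize}
\item The statistical security argument (\cite[Lemmas A.4 and A.5]{Var26}) disappears. All that remains of it is that a translate of a uniform vector is uniform.
\item The error vector of the instance does not affect the training data, so there is no good-key event and no concentration bound for its norm (\cite[Lemma A.1]{Var26}). We draw the training noise ourselves, from a bounded range. The price is a routine approximate sampler for a one-dimensional Gaussian.
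\item The analysis holds for every fixed matrix $A$.
\end{itemize}
Separately, we replace four lemmas on the choice of dimension (\cite[Lemmas A.3 and A.7--A.9]{Var26}) by a single one-sided estimate.

\paragraph{Relation to earlier techniques.}
We keep one idea of~\cite{Var26}: tabulating the possible contributions of each block to an inner product, and storing only their leading bits. Lemma~\ref{lem:features} is that idea, applied to $\rho$ instead of the secret. Block enumeration also appears in~\cite[Section 2.3]{BBTV24}, and comparing a sum of $J$ residues with a target using $O(J\log J)$ bits is known in communication complexity~\cite{AKM13,Vio13}.

Our other ingredients are also classical. The pigeonhole argument is the usual reason that Ajtai's short integer solution problem~\cite{Ajt96} has solutions. Testing an LWE instance against a short kernel vector is the dual attack (see~\cite{MR09}). Noisy codewords serve as ciphertexts, with a short dual vector as the key, in the schemes of Alekhnovich~\cite{Ale03} and of Gentry, Peikert and Vaikuntanathan~\cite{GPV08}; our examples can be seen as a variant of the latter with key generation omitted. Telling a noisy lattice from its translate is the task in the protocol of Goldreich and Goldwasser~\cite{GG00}. The junta of~\cite{ABW10} likewise checks a dependency among the outputs of a generator, but there the dependency is planted. Finally, Tiegel~\cite{Tie24} avoids encryption in his lower bound for intersections of halfspaces, by a different route that starts from many samples of continuous LWE. Our contribution is the reduction that combines the classical ingredients above to obtain the junta theorems.

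\paragraph{Organization.}
We fix the model in Section~\ref{sec:prelim} and state the theorems in Section~\ref{sec:results}. Section~\ref{sec:overview} outlines the argument, Section~\ref{sec:discussion} comments on its scope, and Appendix~\ref{sec:proofs} gives the full proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are to base two, $[M]=\{1,\dots,M\}$, and $y_I$ is the restriction of a vector $y$ to the index set $I$. The symbol $\leftarrow$ denotes an independent draw from a distribution, or a uniform draw from a finite set. For real $z$, let $\|z\|$ be the distance from $z$ to the nearest integer. This quantity satisfies the triangle inequality, and $\|a/q\|$ is well defined for $a\in\Z_q$. An integer-valued function of $N$ is \emph{efficiently computable} if it can be evaluated deterministically in time $\poly(N)$.

\subsection{LWE and the assumptions}

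We use exactly the parameters of~\cite{Var26}. In dimension $n$, put
\[
 q=n^2,\qquad M=(n+1)\lceil\log q\rceil+2n=\Theta(n\log n).
\]
For a fixed, sufficiently large integer $C$, the error distribution on $\Z$ is
\[
 \chi_n(z)=\frac{\exp(-\pi z^2/(C^2n))}{Z_n},\qquad Z_n=\sum_{a\in\Z}\exp(-\pi a^2/(C^2n))\ge1 .
\]
An instance is a pair $(A,b)$ with $A\leftarrow\Z_q^{M\times n}$. In the \emph{LWE case}, $b=As+e \bmod q$ with $s\leftarrow\Z_q^n$ and $e\leftarrow\chi_n^M$. In the \emph{uniform case}, $b\leftarrow\Z_q^M$. An \emph{LWE distinguisher} is a randomized algorithm whose acceptance probabilities in the two cases differ by more than $1/10$ for all large $n$. Its running time is measured in the worst case over inputs and coins.

\begin{assumption}[$2^{o(n)}$-time LWE]\label{ass:exp}
No LWE distinguisher runs in time $2^{o(n)}$.
\end{assumption}

\begin{assumption}[$2^{O(n^\beta)}$-time LWE, for a fixed rational $\beta\in(1/2,1)$]\label{ass:beta}
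No LWE distinguisher runs in time $2^{O(n^\beta)}$.
\end{assumption}

\subsection{PAC learning}

A learner for a class of functions $\bits^N\to\bits$ receives independent examples $(x,f(x))$, where $f$ is any member of the class and $x$ has any distribution $\mathcal D$. With probability at least $9/10$, it must output a hypothesis $h:\bits^N\to\bits$ with $\Pr_{x\leftarrow\mathcal D}[h(x)\ne f(x)]\le1/10$. Learning is improper, so $h$ may lie outside the class. The class is \emph{learnable in time $T(N)$} if producing $h$ and evaluating it at a point each take time at most $T(N)$. As in~\cite{Var26}, this bound applies for all coins and all labeled examples, whether or not they agree with a member of the class.

\section{Results}\label{sec:results}

The next two statements are Theorems 3.1 and 3.2 of~\cite{Var26}. Call $\kappa$ \emph{regular} if it is efficiently computable, $\kappa(N)=O(\log N)$, and $\kappa(N+1)=O(\kappa(N))$. Write
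\begin{equation}\label{eq:L}
 L_\kappa(N)=\frac{\kappa(N)\log N}{\log\kappa(N)\,\log\log N}.
\end{equation}

\subsection{Juntas under the \texorpdfstring{$2^{o(n)}$}{2\string^o(n)}-time assumption}

\begin{theorem}\label{thm:exp}
Let Assumption~\ref{ass:exp} hold, and let $\kappa(N)=\omega(\log\log N\,\log\log\log N)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\kappa$ is efficiently computable, no learner for $\kappa(N)$-juntas runs in polynomial time.
\item If $\kappa$ is regular, none runs in time
$2^{o(L_\kappa(N))}=N^{o(\kappa(N)/(\log\kappa(N)\,\log\log N))}$.
\end{enumerate}
\end{theorem}

\subsection{Juntas under the \texorpdfstring{$2^{O(n^\beta)}$}{2\string^O(n\string^beta)}-time assumption}

\begin{theorem}\label{thm:beta}
Let Assumption~\ref{ass:beta} hold, and let $\kappa(N)=\Omega\bigl((\log N)^{1/\beta-1}(\log\log N)^2\bigr)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
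\item No learner for $\kappa(N)$-juntas runs in polynomial time.
\item If $\kappa$ is regular, none runs in time $2^{O(L_\kappa(N)^\beta)}$.
\end{enumerate}
\end{theorem}

\subsection{Decision trees and other classes}

The truth table of a junta can be written as a complete decision tree, a DNF, a CNF or a multilinear polynomial in its relevant variables. Each clause of a CNF is a halfspace. So every class below contains all $\kappa$-juntas, and we recover the following consequence from~\cite{Var26}.

\begin{corollary}
Both theorems also hold for decision trees with at most $2^\kappa$ leaves, DNFs with at most $2^\kappa$ terms of width at most $\kappa$, intersections of at most $2^\kappa$ halfspaces on at most $\kappa$ variables each, and $\mathbb F_2$ polynomials or real polynomial thresholds with degree at most $\kappa$ and at most $2^\kappa$ monomials.
\end{corollary}

\section{Proof overview}\label{sec:overview}

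\paragraph{1. The learning task.}
Given $A$, choose a random shift $t\in\Z_q^M$ once. An example with label $\mu\in\bits$ is an encoding of
\[
 y=As+e+\mu t,
\]
with fresh $s$ and $e$ each time. We can produce any number of these from $A$ alone.

\paragraph{2. Pigeonhole supplies the target.}
Since $2^M>q^n$, some nonzero $\rho\in\trits^M$ has $A^\top\rho=0$. Then $\ip\rho y=\ip\rho e+\mu\ip\rho t$. The first term is $o(q)$, while $\ip\rho t$ is uniform modulo $q$ and so is usually far from zero. Thus a rough value of $\ip\rho y$ determines the label.

\paragraph{3. The target is a junta.}
Cut $y$ into $J\approx k/\log k$ blocks, and encode it by the leading $\log k$ bits of every signed subset sum within each block. A rough value of $\ip\rho y$ can be read from one word per block, hence from $k$ bits.

\paragraph{4. The instance is the test point.}
Ask the learned hypothesis to recover a fair bit $\mu$ from $b+\mu t$. In the LWE case this is one more example, and the answer is usually right. In the uniform case the vector is independent of $\mu$.

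\paragraph{5. Choosing the dimension.}
The encoding has about $k3^{M/J}$ bits. We use the first $N$ at which it fits. The fact that it does not fit at $N-1$ gives $L_k(N-1)=O(n)$, and all four lower bounds follow from this inequality.

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:reduction} holds for each matrix $A$ separately. Theorems~\ref{thm:exp} and~\ref{thm:beta} therefore remain true if the assumptions are made for any other distribution of $A\in\Z_q^{M\times n}$, used in both the LWE case and the uniform case.

The proof also shows where the gap to the $N^{O(\kappa)}$ upper bound arises. The factor $\log\log N$ comes from the $\Theta(n\log n)$ bits needed to describe $\rho$, set against assumed hardness of only $2^{\Omega(n)}$. The factor $\log\kappa$ is the precision needed to add the block sums. We do not improve either factor, and the questions of~\cite{Var26} about smaller juntas and uniformly distributed examples remain open.

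\subsection*{AI Use Statement}
The proof and the text of this paper were produced by an AI model.

\appendix

\section{Proofs}\label{sec:proofs}

For an integer $k\ge2$, put $r=\lceil\log k\rceil$ and $J=\lfloor k/r\rfloor\ge1$. We say that $(k,N)$ \emph{fits} the LWE dimension $n$ if
\begin{equation}\label{eq:fit}
 N\ge n\qquad\text{and}\qquad N\ge k\,3^{\lceil M/J\rceil}.
\end{equation}

\subsection{Encoding vectors for junta learning}

\begin{lemma}[Signed sums from $k$ bits]\label{lem:features}
If $(k,N)$ fits $n$, there is a map $\Phi:\Z_q^M\to\bits^N$, computable in time $\poly(N)$ given $n,k,N$, with the following property. For every $\rho\in\trits^M$, some $g_\rho:\bits^N\to\mathbb R$ depending on at most $k$ coordinates satisfies
\[
 \Bigl\|g_\rho(\Phi(y))-\frac{\ip\rho y}{q}\Bigr\|\le\frac1{\log k}
 \qquad\text{for all }y\in\Z_q^M .
\]
\end{lemma}

\begin{proof}
Partition $[M]$ into $J$ intervals, possibly empty, of size at most $\lceil M/J\rceil$. For each interval $I$ and each $v\in\trits^I$, let $\Phi(y)$ contain a word holding the first $r$ binary digits of $(\ip v{y_I}\bmod q)/q\in[0,1)$. This takes at most $rJ\,3^{\lceil M/J\rceil}\le N$ bits; fill the rest with zeros.

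Let $g_\rho$ add the $J$ words indexed by the pairs $(I,\rho_I)$, read as binary fractions. It uses $rJ\le k$ coordinates. We have $\ip\rho y=\sum_I\ip{\rho_I}{y_I}$, and each truncation loses less than $2^{-r}\le1/k$. The total error modulo $1$ is therefore at most $J/k\le1/\log k$.
\end{proof}

\subsection{From learning to LWE distinguishing}

\paragraph{Sampling with fair coins.}
Since $Z_n\ge1$, comparison with a geometric series gives
\[
 \Pr_{z\leftarrow\chi_n}\bigl[|z|>n^{3/4}\bigr]
 \le2\sum_{z>n^{3/4}}\exp\Bigl(-\frac{\pi z}{C^2n^{1/4}}\Bigr)=2^{-\Omega(\sqrt n)}.
\]
For each integer $z$ with $0<|z|\le n^{3/4}$, compute in time $\poly(n)$ a nonnegative multiple of $2^{-n}$ in $[\chi_n(z)-2^{1-n},\chi_n(z)]$, and assign this mass to $z$. Give the remaining mass to $0$, and call the result $\tilde\chi$. Rounding the uniform distribution on $\Z_q$ in the same way gives a distribution $\tilde U$. Both can be sampled from $n$ fair coins in time $\poly(n)$, and both are within total variation distance $2^{-\Omega(\sqrt n)}$ of the originals. Hence exchanging $O(M)$ exact draws for approximate ones changes any probability by $o(1)$.

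\begin{lemma}[The reduction]\label{lem:reduction}
Let $n$ and $k$ be sufficiently large, let $(k,N)$ fit $n$, and suppose we are given a time-$T$ learner for $k$-juntas on $N$ variables. The algorithm below runs in time $\poly(N,T)$. For every fixed $A$, it accepts with probability $1/2$ in the uniform case and with probability greater than $3/5$ in the LWE case.
\end{lemma}

\noindent\textbf{Algorithm}, on input $(A,b)$, with arithmetic modulo $q$:
\begin{enumerate}
\item Draw $t\leftarrow\tilde U^M$.
\item Run the learner to obtain $h$. Whenever it requests an example, draw $s\leftarrow\tilde U^n$, $e\leftarrow\tilde\chi^M$ and $\mu\leftarrow\bits$, and return $\bigl(\Phi(As+e+\mu t),\,\mu\bigr)$.
\item Draw $\mu^*\leftarrow\bits$, and accept if and only if $h(\Phi(b+\mu^*t))=\mu^*$.
\end{enumerate}

\begin{proof}
There are at most $T$ requests and each costs $\poly(N)$, which gives the running time. Fix $A$, and note that $t$ and $h$ are independent of $b$.

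\paragraph{The uniform case.}
Given $t$ and $h$, the vector $b+\mu^*t$ is uniform for either value of $\mu^*$. It is thus independent of $\mu^*$, and the algorithm accepts with probability $1/2$.

\paragraph{The labels come from a junta.}
As $2^M>q^n$, two distinct vectors in $\bits^M$ have the same image under $A^\top$ modulo $q$. Their difference is a nonzero $\rho\in\trits^M$ with $A^\top\rho=0$, which we fix as a function of $A$ alone.

Call $t$ \emph{good} if $\|\ip\rho t/q\|\ge1/10$. Some entry of $\rho$ is $\pm1$, so $\ip\rho t$ is uniform in $\Z_q$ when $t$ is uniform. The shift drawn in Step~1 is therefore good with probability $4/5\pm o(1)$.

Every vector $y=As+e+\mu t$ that Step~2 can produce satisfies $\ip\rho y=\ip\rho e+\mu\ip\rho t$ modulo $q$, with $|\ip\rho e|\le Mn^{3/4}$. By Lemma~\ref{lem:features},
\[
 \Bigl\|g_\rho(\Phi(y))-\mu\,\frac{\ip\rho t}{q}\Bigr\|
 \le\frac1{\log k}+\frac{Mn^{3/4}}{n^2}<\frac1{20}
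\]
for large $k$ and $n$. If $t$ is good, it follows that $\|g_\rho(\Phi(y))\|>1/20$ exactly when $\mu=1$. So, for each good $t$, Step~2 supplies independent, identically distributed examples, all labeled by the $k$-junta
\[
 f(x)=\mathbf 1\bigl[\,\|g_\rho(x)\|>1/20\,\bigr].
\]

\paragraph{The LWE case.}
Here $b=As^*+e^*$. At a cost of $o(1)$ in the acceptance probability, we may assume $s^*\leftarrow\tilde U^n$ and $e^*\leftarrow\tilde\chi^M$. Given $t$, the pair $(\Phi(b+\mu^*t),\mu^*)$ is then one more independent example from the distribution of Step~2. If $t$ is good, the learning guarantee shows that $h$ labels it correctly with probability at least $(9/10)^2$. The algorithm therefore accepts with probability at least
\[
 \frac45\cdot\frac{81}{100}-o(1)=0.648-o(1)>\frac35 . \qedhere
\]
\end{proof}

\subsection{Choosing \texorpdfstring{$N(n)$}{N(n)}}

\begin{lemma}[The first dimension that fits]\label{lem:dimension}
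Let $k(N)$ be efficiently computable, with $k(N)\to\infty$ and $k(N)=O(\log N)$. For large $n$, let $N(n)$ be the least $N\ge n$ such that $(k(N),N)$ fits $n$. Then $N(n)$ exists, can be found in time $\poly(N(n))$, and satisfies
\[
 L_k(N(n)-1)=O(n).
\]
\end{lemma}

\begin{proof}
For fixed $n$ we have $k(N)3^M\le N$ once $N$ is large. So $N(n)$ exists, and we find it by testing \eqref{eq:fit} at $N=n,n+1,\dots$.

Put $m=N(n)-1\ge n-1$, $k=k(m)$ and $X=k\log m/\log k$. Then $L_k(m)=X/\log\log m$, and we are done if $X\le n$. Otherwise $n<X=O((\log m)^2)$, which gives $m\ge n$ and $\log n=O(\log\log m)$. Hence $m$ was tested and failed:
\[
 \log m<\log k+(M/J+1)\log3 .
\]
Since $\log k=o(\log m)$, this implies $J\log m=O(M)$. Since $J=\Theta(k/\log k)$, we conclude that
\[
 X=O(M)=O(n\log n)=O(n\log\log m). \qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:exp} and~\ref{thm:beta}}

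Suppose that a learner for $\kappa(N)$-juntas has a running time $T(N)$ excluded by one of the four statements. We first pass to a function $k$, with $k\le\kappa$ eventually, that satisfies the hypotheses of Lemma~\ref{lem:dimension} and the same growth condition as $\kappa$.
\begin{itemize}
\item In part (ii) of either theorem, take $k=\kappa$.
\item In Theorem~\ref{thm:exp}(i), take $k(N)=\min\{\kappa(N),\lceil\log N\rceil\}$.
\item In Theorem~\ref{thm:beta}(i), take $k(N)=\bigl\lfloor c\,\lfloor\log N\rfloor^{1/\beta-1}\bigr\rfloor\cdot\lfloor\log\log N\rfloor^2$ for a small rational $c>0$. This is efficiently computable because $\beta$ is rational, and is $O(\log N)$ because $\beta>1/2$.
\end{itemize}
The learner also learns $k(N)$-juntas for large $N$. For large $n$, compute $N=N(n)$ by Lemma~\ref{lem:dimension} and run the algorithm of Lemma~\ref{lem:reduction}; for the finitely many other $n$, reject. This is an LWE distinguisher with running time
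\begin{equation}\label{eq:time}
 2^{O(\log N+\log T(N))},\qquad\text{where }L_k(N-1)=O(n)\text{ and }N\ge n.
\end{equation}
In part (i) of either theorem, $\log T(N)=O(\log N)$. In part (ii), $k(N)=O(k(N-1))$ and the eventual monotonicity of $x/\log x$ give $L_k(N)=O(L_k(N-1))=O(n)$.

\paragraph{Theorem~\ref{thm:exp}.}
The growth condition and the same monotonicity give $k(m)/\log k(m)=\omega(\log\log m)$, that is, $\log m=o(L_k(m))$. Taking $m=N-1$ yields $\log N=o(n)$. In part (ii) we also have $\log T(N)=o(L_k(N))=o(n)$. In both parts the time in \eqref{eq:time} is $2^{o(n)}$, contrary to Assumption~\ref{ass:exp}.

\paragraph{Theorem~\ref{thm:beta}.}
The growth condition and $\log k(m)=O(\log\log m)$ give $L_k(m)=\Omega((\log m)^{1/\beta})$. Taking $m=N-1$ yields $\log N=O(n^\beta)$. In part (ii) we also have $\log T(N)=O(L_k(N)^\beta)=O(n^\beta)$. In both parts the time in \eqref{eq:time} is $2^{O(n^\beta)}$, contrary to Assumption~\ref{ass:beta}. \qed

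\end{document}
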